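\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ve}{\bm{e}}

\title{Sliding-Window Correction in Stochastic Configuration Machines:\\ An Exact Criterion for Universal Approximation\\ and an Exponential Loss of Convergence Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic configuration networks and their physics-informed extension add one hidden node at a time and refit the newest output weight, all output weights, or a sliding window of recent ones. With exact node search, the first two options are the pure and orthogonal greedy algorithms, which converge for every dictionary. The window is used as a compromise between them. We show that it can be worse than both, and determine exactly when it converges. Suppose the window holds $W_L$ of the first $L$ nodes, with $\limsup W_L/L<1$. If it is corrected after every node, universal approximation holds if and only if $\sum_L 2^{-W_L}/L=\infty$. If it is corrected every $L_g\geq2$ nodes, universal approximation holds if and only if it never holds more than two nodes. For a fixed window of $W$ nodes corrected at every step, the worst-case convergence exponent on the variation space lies between $2^{-W-4}$ and $2^{10-W}$. It therefore decays exponentially in $W$, although it is about $0.182$ for $W=1$ and is $1/2$ for global correction. Over any finite horizon, the lower bounds are realized on collocated Poisson problems by sine nodes sampled uniformly from a cube.
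\end{abstract}

\section{Introduction}

Constructive networks replace backpropagation by a sequence of linear least-squares problems. Stochastic Configuration Networks (SCNs) \citep{wang2017} draw random candidate nodes, keep the one that best reduces the residual, and then update the output weights. The Physics-Informed Stochastic Configuration Machine (PI-SCM) of \citet{song2026} applies this scheme to differential equations. Its first variant, PI-SC-I, fits only the new weight. PI-SC-III refits all weights, and PI-SC-II refits the last $W$. To save further work, PI-SCM performs these corrections only once every $L_g$ nodes.

The two extreme variants are well understood for linear problems with exact search. PI-SC-I is the pure greedy algorithm. It converges for every dictionary \citep{jones1987}, and its worst-case exponent on the variation space is about $0.182$ \citep{silnichenko2004,klusowski2025}. PI-SC-III with $L_g=1$ is the orthogonal greedy algorithm, whose exponent is $1/2$ \citep{devore1996}. For the window, the available results are Theorem~8 of \citet{wang2017} and Theorem~3 of \citet{song2026}. Both rest on new nodes that reduce the residual by a fixed factor. The first assumes such nodes, and the second obtains them from a rank condition on a fixed finite collocation set. In that situation any correction that does not increase the residual inherits convergence, so these results do not measure the effect of the window.

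One would expect that effect to be positive. From a given state, a larger window always gives a residual that is at least as small, and the experiments of \citet{song2026} generally place PI-SC-II between the other variants. We show that the worst case is ordered differently. Our contributions are as follows.

1. \textbf{An exact criterion for universal approximation.} With $L_g=1$, a partial window of size $W_L$ is universal exactly when $\sum_L2^{-W_L}/L$ diverges, so the threshold is near $W_L=\log_2\log L$. With $L_g\geq2$, a window of three nodes already fails. In every failing case there is a target of finite variation norm for which almost the entire residual survives forever.

2. \textbf{The convergence exponent up to absolute constants.} For a fixed window and $L_g=1$, the worst-case exponent is of order $2^{-W}$. Every window with $W\geq13$ has a strictly smaller exponent than PI-SC-I.

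3. \textbf{Realization with standard nodes and standard sampling.} Over any finite horizon, both lower bounds occur for the Poisson equation with sine activation and uniformly sampled hidden parameters.

Appendix~\ref{app:related} gives further background and the origins of the ideas used in the proofs.

\section{Preliminaries and Problem Statement}

\subsection{Network Construction}

Consider a network $u_L=\sum_{k\leq L}\beta_kh_k$ and a linear problem $\cA u=f$. The operator $\cA$ collects the differential, boundary and observation operators. It takes values in a real Hilbert space $\cH$, which may be a product of $L^2$ spaces or the Euclidean space of weighted collocation rows. Regression is the case of the identity operator. Let $e_L=f-\cA u_L$, with $e_0=f$, and let $\cD$ be the set of normalized columns $\cA h/\|\cA h\|$ of the admissible nodes. As in \citet{wang2017}, the node family is arbitrary. Thus a \emph{dictionary} $\cD$ is any set of unit vectors with dense span in $\cH$.

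For linear $\cA$, the linearization in PI-SCM is exact and the undamped step is optimal. The best candidate $g$ is the one with the largest \emph{score} $|\ip{e_{L-1}}{g}|$. We regard the acceptance threshold of the supervisory mechanism as relaxed far enough to admit that candidate. Step $L$ is then
\begin{equation}\label{eq:alg}
g_L\in\arg\max_g|\ip{e_{L-1}}{g}|,\qquad e_L=e_{L-1}-P_Le_{L-1},
\end{equation}
where $P_L$ is the orthogonal projection onto $\operatorname{span}\{g_i:i\in I_L\}$ and
\[
I_L=\begin{cases}\{L-W_L+1,\dots,L\},&\text{if $L_g$ divides $L$},\\ \{L\},&\text{otherwise}.\end{cases}
\]
In \emph{exact search} the maximum is over $\cD$ and is assumed to be attained. In \emph{random search} it is over $T_{max}$ fresh independent candidates. Search is exact unless stated otherwise.

A \emph{window schedule} is a sequence with $W_1=1$ and $W_{L+1}-W_L\in\{0,1\}$. This says that the window never shrinks and that frozen weights stay frozen. The schedule is \emph{partial} if $\limsup W_L/L<1$. PI-SC-I has $W_L=1$, PI-SC-III has $W_L=L$, and PI-SC-II with a fixed window has $W_L=\min(L,W)$.

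\subsection{Problem Statement}

\noindent\textbf{Universal approximation.} A schedule and a correction interval are \emph{universal} if $\|e_L\|\to0$ for every $\cH$, $\cD$ and $f$, and every run of (\ref{eq:alg}). The first problem is to identify the universal pairs.

\noindent\textbf{Convergence exponent.} The variation norm of $f$ is
\[
\|f\|_1=\inf\Big\{\sum_i|c_i|:\ f=\sum_ic_i\varphi_i,\ \varphi_i\in\cD\Big\}.
\]
For a fixed window $W$ and $L_g=1$, let $\gamma_W$ be the supremum of those $\gamma$ for which $\|e_L\|\leq C\|f\|_1L^{-\gamma}$ holds in every run, with $C$ depending only on $W$ and $\gamma$. The second problem is to determine how $\gamma_W$ depends on $W$. For comparison, \citet{devore1996} proved
\begin{equation}\label{eq:DT}
\|e_L\|\leq\|f\|_1L^{-1/6}\quad\text{for PI-SC-I},\qquad
\|e_L\|\leq\|f\|_1L^{-1/2}\quad\text{for PI-SC-III with }L_g=1.
\end{equation}

\section{Convergence of Sliding-Window Correction}

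The upper bounds in this section are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Universal Approximation Property}

\begin{theorem}\label{thm:universal}
Let $(W_L)$ be a partial window schedule.
\begin{enumerate}
\item[(a)] With $L_g=1$, it is universal if and only if
\begin{equation}\label{eq:criterion}
\sum_{L=1}^\infty\frac{2^{-W_L}}{L}=\infty.
\end{equation}
\item[(b)] With $L_g\geq2$, it is universal if and only if $\sup_LW_L\leq2$.
\end{enumerate}
In each non-universal case and for each $\varepsilon>0$, there are a countable dictionary and a target $f\neq0$ with $\|f\|_1<\infty$ such that the maximizer in (\ref{eq:alg}) is unique at every step and
\[
\|e_L\|\geq(1-\varepsilon)\|f\|\qquad\text{for all }L.
\]
\end{theorem}

For $L_g=1$, a schedule with $W_L\leq\log_2\log L+O(1)$ is therefore universal. A partial schedule with $W_L\geq1.01\log_2\log L$ for large $L$ is not. In particular, refitting the most recent $99\%$ of the weights after every node can fail on a target for which PI-SC-I converges at the rate (\ref{eq:DT}). The settings used for PI-SC-II by \citet{song2026}, namely $W\in\{100,200\}$ and $L_g\in\{10,20,30\}$, are non-universal by part (b).

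\subsection{Convergence Exponent}

\begin{theorem}\label{thm:rate}
Consider a fixed window $W$. If $L_g=1$ or $W\leq2$, every run satisfies
\begin{equation}\label{eq:upper}
\|e_L\|\leq\|f\|_1\,L^{-1/(2^{W+3}+2)}.
\end{equation}
If $L_g=1$ and $W\geq12$, there are a countable dictionary and a target with $\|f\|_1<\infty$ for which the run is unique and
\begin{equation}\label{eq:lower}
\|e_L\|\geq L^{-2^{10-W}}\qquad\text{for all }L\geq1.
\end{equation}
Consequently, $2^{-W-4}\leq\gamma_W\leq2^{10-W}$ for every $W\geq1$.
\end{theorem}

Table~\ref{tab:summary} summarizes the results for fixed windows.

\begin{table}[h]
\centering
\caption{Worst-case behavior on targets of finite variation norm.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Algorithm&Setting&Universal&Exponent\\
\midrule
PI-SC-I (known)&&yes&$\approx0.182$\\
PI-SC-II&$L_g=1$&yes&$\Theta(2^{-W})$\\
PI-SC-II&$L_g\geq2$, $W=2$&yes&at least $1/34$\\
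PI-SC-II&$L_g\geq2$, $W\geq3$&no&none\\
PI-SC-III (known)&$L_g=1$&yes&$1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Origin of the Loss}

A least-squares correction can act along a direction that is nearly orthogonal to every individual node, by combining nodes with large cancelling weights. Once these weights are frozen, later corrections can put residual back into that direction, where the node search barely detects it. Repeating this rotates the residual through infinitely many directions while hardly shortening it.

When $L_g=1$, the inner products between the recent residuals and the nodes of the window form a triangular matrix. Greedy selection makes each diagonal entry the largest in its row. As in Gaussian elimination with partial pivoting, the cancellation is then limited to a factor of order $2^W$, and this order is attained. When $L_g\geq2$, an uncorrected step destroys the triangular structure, and three nodes can produce arbitrarily large cancellation.

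\begin{remark}
A known device removes the failure. Add the frozen part of the network to the window as one extra column, so that it can be rescaled. After each correction $e_L\perp\cA u_L$, and hence $\|e_L\|^2=\ip{e_L}{f}\leq\|f\|_1|\ip{e_L}{g_{L+1}}|$. The classical argument for biorthogonal greedy algorithms \citep{devore1996,dereventsov2019} then gives $\|e_L\|\leq\|f\|_1(L/L_g)^{-1/2}$ for every schedule.
\end{remark}

\section{Sine Networks with Random Search}

The dictionaries in Theorems~\ref{thm:universal} and~\ref{thm:rate} are specially constructed. We now take the default nodes of PI-SCM, $h(\vx)=\sin(\vw^\top\vx+b)$, and draw $(\vw,b)$ uniformly from $[-\tau,\tau]^{n+1}$. The equation is $-\Delta u=F$ with Dirichlet data. It is collocated on finite sets $\Omega_p\subset\Omega$ and $\Omega_b\subset\partial\Omega$, with row weights $|\Omega_p|^{-1/2}$ and $(\omega_{bc}/|\Omega_b|)^{1/2}$.

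\begin{theorem}\label{thm:sine}
Fix $\tau,\omega_{bc},\varepsilon>0$ and a non-universal case of Theorem~\ref{thm:universal}. There is a constant $B$ with the following property. For every $L$ there is a collocated Poisson problem on a convex polytope, whose exact solution is a finite sine network and whose data satisfy $\|f\|=1$ and $\|f\|_1\leq B$, such that under random search
\[
\|e_L\|\geq1-\varepsilon\quad\text{for PI-SC-II},\qquad
\|e_L\|\leq2BL^{-1/6}\quad\text{for PI-SC-I},
\]
with probability tending to one as $T_{max}\to\infty$. For a fixed window $W\geq12$ and $L_g=1$, the same holds with $\frac12L^{-2^{10-W}}$ in place of $1-\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:sine}. The input dimension and the collocation points depend on $L$, but $B$ does not. This is consistent with Theorem~3 of \citet{song2026}, whose contraction factor depends on the collocation set. It shows that, for $W\geq3$ and $L_g\geq2$, there is no decaying bound for PI-SC-II in terms of $\|f\|_1$ and $L$ alone.

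\section{Conclusion}

In the worst case, sliding-window correction does not interpolate between local construction and global correction. When applied at every step, a window of $W$ nodes reduces the convergence exponent to order $2^{-W}$, and a growing window preserves universal approximation exactly under (\ref{eq:criterion}). When applied periodically, any partial window of three or more nodes loses universal approximation.

Linear equations are among the problems PI-SCM is designed for, so the negative results limit any general guarantee for the method. The positive results are proved only for linear operators. The examples do not describe typical performance, and they do not settle what happens as $L\to\infty$ for sine or sigmoidal nodes in a fixed dimension with fixed $T_{max}$. That question and the exact value of $\gamma_W$ remain open.

\appendix
\section*{APPENDIX}

\section{Extended Background and Related Work}\label{app:related}

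\noindent\textbf{Greedy Training.} The orthogonal greedy algorithm converges faster than (\ref{eq:DT}) when the convex hull of the dictionary has small entropy \citep{siegel2022,li2024}. \citet{xu2024} retain these rates with sufficiently many random candidates. These analyses use orthogonality of the residual to all earlier nodes, which a window does not provide. We know of no earlier convergence criterion or dictionary-independent rate for (\ref{eq:alg}) with a partial window of more than one node.

\noindent\textbf{Weak Greedy Algorithms.} The closest analogue of Theorem~\ref{thm:universal} concerns the pure greedy algorithm in which step $L$ attains only a fraction $t_L$ of the best score. For nonincreasing $t_L$, it is universal if $\sum_Lt_L/L=\infty$ \citep{temlyakov2000}, and only then \citep{livshits2001}. Criterion (\ref{eq:criterion}) is the same condition with $t_L=2^{-W_L}$. In our setting, however, every selection is optimal, and the loss comes from the correction.

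\noindent\textbf{Sources of the Techniques.} Comparing the growth of the $\ell^1$ norm of the weights with the decay of the residual is the method of \citet{jones1987} and \citet{devore1996}. Exponential growth in pivoted triangular systems, and the sign pattern that attains it, are due to \citet{wilkinson1961}. The same bound occurs in empirical interpolation \citep{barrault2004}. Moving a vector between orthogonal directions by many small projections is a standard device in divergence examples; see \citet{livshits2001} and \citet{kopecka2017}. The new steps are Lemma~\ref{lem:pivot}, which controls overlapping windows without any conditioning assumption, and the blocks of Appendix~\ref{app:lower}, which force exact search to carry out the small projections.

\section{Proofs of the Upper Bounds}\label{app:upper}

Throughout this appendix, $L_g=1$ or $\sup_LW_L\leq2$. Put
\[
a_L=|\ip{e_{L-1}}{g_L}|,\qquad \Delta_L=e_{L-1}-e_L=\sum_{i\in I_L}c_{L,i}\,g_i.
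\]
Then $e_L\perp\Delta_L$ and $\|e_{L-1}\|^2-\|e_L\|^2=\|\Delta_L\|^2\geq a_L^2$. Given $S_0>0$, define
\[
S_L=S_{L-1}+\sum_{i\in I_L}|c_{L,i}|.
\]

\begin{lemma}\label{lem:pivot}
Let $\kappa>0$. Suppose that $e_N\neq0$ and $\|e_{m-1}\|^2\leq\kappa a_mS_{m-1}$ for $1\leq m\leq N$. Then
\begin{equation}\label{eq:budget}
\sum_{L=1}^N2^{-W_L}\log\frac{S_L}{S_{L-1}}\leq4\kappa\log\frac{\|f\|}{\|e_N\|}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $L\leq N$. If $i<m$ both belong to $I_L$, then $i\in I_{m-1}$. For $L_g=1$ this holds because $L-W_L$ is nondecreasing in $L$, and for $W_L\leq2$ because $i=m-1$. Hence $\ip{e_{m-1}}{g_i}=0$, and for $m\in I_L$,
\[
\ip{e_{m-1}}{\Delta_L}=\sum_{i=m}^Lc_{L,i}\ip{e_{m-1}}{g_i}.
\]
Greedy selection gives $|\ip{e_{m-1}}{g_i}|\leq a_m$, with equality for $i=m$. Therefore
\[
|c_{L,m}|\leq y_m+\sum_{i=m+1}^L|c_{L,i}|,\qquad y_m=\frac{|\ip{e_{m-1}}{\Delta_L}|}{a_m}.
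\]
The tails $R_m=\sum_{i=m}^L|c_{L,i}|$ thus satisfy $R_m\leq y_m+2R_{m+1}$. With $w=|I_L|\leq W_L$, we obtain
\begin{equation}\label{eq:backsub}
S_L-S_{L-1}\leq\sum_{j=0}^{w-1}2^{w-1-j}y_{L-j}.
\end{equation}

Let $\sigma_i=\|\Delta_i\|/\|e_{i-1}\|$. We have $e_{m-1}=e_L+\sum_{i=m}^L\Delta_i$ and $e_L\perp\Delta_L$. Since the residual norms are nonincreasing,
\[
y_m\leq\frac{\|e_{m-1}\|^2}{a_m}\,\sigma_L\sum_{i=m}^L\sigma_i\leq\kappa S_{L-1}\,\sigma_L\sum_{i=m}^L\sigma_i.
\]
Substitute this into (\ref{eq:backsub}) and use $\sum_{j\geq i}2^{w-1-j}\leq2^{W_L-i}$. This gives
\[
2^{-W_L}\log\frac{S_L}{S_{L-1}}\leq2^{-W_L}\frac{S_L-S_{L-1}}{S_{L-1}}\leq\kappa\sum_{i=0}^{L-1}2^{-i}\sigma_L\sigma_{L-i}.
\]
Sum over $L\leq N$ and apply the Cauchy--Schwarz inequality for each $i$. The right side sums to at most $2\kappa\sum_{L\leq N}\sigma_L^2$. Finally,
\[
\sigma_L^2=1-\frac{\|e_L\|^2}{\|e_{L-1}\|^2}\leq2\log\frac{\|e_{L-1}\|}{\|e_L\|},
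\]
and these logarithms telescope.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:universal}]
Condition (\ref{eq:criterion}) holds in both cases. Suppose that $\|e_L\|\downarrow E>0$. Choose a finite combination $f'$ of dictionary elements with $\|f-f'\|\leq E/2$, and let $S_0$ be the $\ell^1$ norm of its coefficients. Then
\[
\|e_m\|^2=\ip{e_m}{f-f'}+\Big\langle e_m,\,f'-\sum_{j\leq m}\Delta_j\Big\rangle\leq\tfrac12\|e_m\|^2+a_{m+1}S_m.
\]
So Lemma~\ref{lem:pivot} applies with $\kappa=2$, and the left side of (\ref{eq:budget}) is bounded in $N$.

The same inequality gives
\[
\|f\|^2\geq\sum_{m=0}^Na_{m+1}^2\geq\frac{(N+1)E^4}{4S_N^2}.
\]
Hence the partial sums of $\log(S_L/S_{L-1})-\frac12\log(1+1/L)$ are at least $-C$ for some constant $C\geq0$. The weights $2^{-W_L}$ are nonincreasing, so summation by parts yields
\[
\sum_{L=1}^N2^{-W_L}\log\frac{S_L}{S_{L-1}}\geq\frac12\sum_{L=1}^N2^{-W_L}\log\Big(1+\frac1L\Big)-C.
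\]
The right side is unbounded by (\ref{eq:criterion}), a contradiction.
\end{proof}

\begin{proof}[Proof of (\ref{eq:upper})]
Normalize $\|f\|_1=1$, so that $\|f\|\leq1$, and take $S_0=1$. Then $\|e_m\|_1\leq S_m$ and $\|e_m\|^2\leq a_{m+1}S_m$. As long as $e_N\neq0$, Lemma~\ref{lem:pivot} with $\kappa=1$ gives $S_N\leq\|e_N\|^{-2^{W+2}}$. With $\nu=2^{W+3}+2$, it follows that
\[
\|e_{N+1}\|^2\leq\|e_N\|^2-a_{N+1}^2\leq\|e_N\|^2\big(1-\|e_N\|^\nu\big).
\]
Thus $x_N=\|e_N\|^\nu$ satisfies $x_0\leq1$ and $x_{N+1}\leq x_N(1-x_N)$. While the terms are positive, $1/x_{N+1}\geq1/x_N+1$. Hence $x_N\leq1/(N+1)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Two Blocks of Nodes}

A block is a small set of nodes that removes the component of the residual along a unit vector $d$, although each node is almost orthogonal to $d$. Precisely, let $\xi,\eta>0$ and $\ell^+>\ell^->0$. A \emph{block} of length $w$ consists of a space $Z\perp d$ of dimension $w-1$, a \emph{load} $p\in Z$, and an ordered basis of $Z\oplus\R d$ made of unit vectors, called its nodes. It comes with a projection rule, whose last projection is onto the span of all its nodes. We require three properties.
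\begin{enumerate}
\item[(B1)] Every node $z$ satisfies $|\ip{d}{z}|\leq\eta$.
\item[(B2)] Every node $z$ satisfies $|\ip{p+td}{z}|\leq\ell^+$ whenever $0\leq\eta t\leq\ell^-$.
\item[(B3)] Starting from $p+\xi d$, exact search within the block selects the nodes in order. Each is the unique maximizer and has score greater than $\ell^-$. The $d$-coordinate of the residual stays in $[0,\xi]$.
\end{enumerate}
The residual in (B3) is zero after the last step. The first block uses an uncorrected step and allows $\eta$ to be arbitrarily small.

\begin{lemma}[Triple block]\label{lem:triple}
Let $0<\ell,\xi\leq1$ and $0<\eta\leq\min(\xi,\ell/8)$. There is a block of length $3$ with $\ell^+=\ell$, $\ell^-=\ell/8$ and $\|p\|_1\leq2\ell$, in which the first two steps project only onto the node just selected.
\end{lemma}

\begin{proof}
Let $\zeta_1,\zeta_2$ be an orthonormal basis of $Z$, and put
\[
z_1=\zeta_1,\qquad z_2=\frac{\zeta_1+\zeta_2}{\sqrt2},\qquad z_3=\sqrt{1-\eta^2}\,\zeta_1-\eta d,\qquad p=\ell\Big(\zeta_1+\frac{\zeta_2}{3}\Big).
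\]
Properties (B1) and (B2) are immediate, and $p=\frac23\ell z_1+\frac{\sqrt2}{3}\ell z_2$. The successive residuals and their scores are
\[
\begin{array}{c|ccc}
\text{residual}&z_1&z_2&z_3\\ \hline
p+\xi d&\ell&4\ell/(3\sqrt2)&\sqrt{1-\eta^2}\,\ell-\eta\xi\\
\ell\zeta_2/3+\xi d&0&\ell/(3\sqrt2)&\eta\xi\\
\ell(\zeta_2-\zeta_1)/6+\xi d&\ell/6&0&\sqrt{1-\eta^2}\,\ell/6+\eta\xi
\end{array}
\]
We have $\eta\xi\leq\ell/8$, and the last entry is at least $\ell/6+\eta(\xi-\eta\ell/6)>\ell/6$. So each diagonal entry is the strict maximum of its row and exceeds $\ell/8$. This proves (B3).
\end{proof}

The second block is corrected at every step. It attains the order $2^w$ in (\ref{eq:backsub}).

\begin{lemma}[Chain block]\label{lem:chain}
Let $w\geq5$, $0<\ell\leq\xi/12$ and $\ell<\ell^+\leq3\ell/2$. There is a block of length $w$ with
\[
\ell^-=\ell,\qquad\eta=24\cdot2^{-w}\ell/\xi,\qquad\|p\|_1\leq5w\ell^+,
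\]
in which every step projects onto the span of all nodes selected so far.
\end{lemma}

\begin{proof}
Put $K=w-2\geq3$. Then $2^K\eta\xi=6\ell$ and $2^K\eta\leq1/2$. Let $\zeta_0,\dots,\zeta_K$ be an orthonormal basis of $Z$. The nodes are
\[
z_0=\zeta_0,\qquad z_1=\frac{\zeta_1-\sqrt{4-\eta^2}\,\zeta_0+\eta d}{\sqrt5},\qquad
z_i=\frac{\zeta_i-2\zeta_{i-1}}{\sqrt5}\ \ (2\leq i\leq K),\qquad z_{K+1}=\zeta_K,
\]
and the load is
\[
p=\ell^+\zeta_0+\sum_{i=1}^Kp_i\zeta_i,\qquad p_i=\sqrt5\,\ell\,(1-2^{i-K}).
\]
The nodes other than $z_1$ span $Z$. So the nodes form a basis of $Z\oplus\R d$, and (B1) holds. From $\zeta_{i-1}=(\zeta_i-\sqrt5z_i)/2$, downward induction gives $\|\zeta_i\|_1\leq\sqrt5$ for $1\leq i\leq K$. Hence $\|p\|_1\leq\ell^++5K\ell\leq5w\ell^+$.

Let $0\leq\eta t\leq\ell$. The inner product of $p+td$ with $z_0$ is $\ell^+$, with each of $z_2,\dots,z_K$ is $-\ell$, and with $z_{K+1}$ is $0$. Moreover,
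\[
\sqrt5\,\ip{p+td}{z_1}=p_1-\sqrt{4-\eta^2}\,\ell^++\eta t\in[-2\ell,2\ell],
\]
because $1.6\ell\leq p_1\leq2.3\ell$ and $1.9\ell\leq\sqrt{4-\eta^2}\,\ell^+\leq3\ell$. This proves (B2). Since $\eta\xi\leq\ell$, it also shows that $z_0$ is the unique first choice.

Suppose that $z_0,\dots,z_i$ have been selected, where $0\leq i\leq K$. Their orthogonal complement in $\operatorname{span}\{\zeta_0,\dots,\zeta_i,d\}$ is spanned by $v_i=d-\eta\sum_{j=1}^i2^{j-1}\zeta_j$. The residual is therefore
\[
\xi_iv_i+\sum_{j=i+1}^Kp_j\zeta_j,\qquad
\xi_i=\frac{\xi-\eta\sum_{j=1}^i2^{j-1}p_j}{1+\eta^2\sum_{j=1}^i4^{j-1}}.
\]
The numerator lies in $[(1-\sqrt5/24)\xi,\,\xi]$ and the denominator in $[1,13/12]$. Hence $\frac45\xi\leq\xi_i\leq\xi$, and
\[
2^K\eta\xi_i\geq4.8\ell>2\sqrt5\,\ell.
\]
If $i<K$, the score of $z_{i+1}$ is
\[
\frac{p_{i+1}+2^i\eta\xi_i}{\sqrt5}=\ell+2^{i-K}\Big(\frac{2^K\eta\xi_i}{\sqrt5}-2\ell\Big)>\ell,
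\]
and every other score is $0$ or $\ell$. If $i=K$, the only nonzero score is that of $z_{K+1}$, which equals $2^{K-1}\eta\xi_K>\ell$. This proves (B3).
\end{proof}

\subsection{Assembly of the Dictionary}

\noindent\textbf{Timetable.} Choose strictly decreasing summable levels $\ell_1>\ell_2>\dots>0$, positive integers $N_0<N_1<\cdots$, and integers $m_k\geq8$. \emph{Stage} $k\geq0$ is the set of times $(N_k,N_{k+1}]$. It contains $m_k$ disjoint intervals of times $(s,s+w]$, called \emph{slots}, each of which will hold one block. We impose two conditions.
\begin{enumerate}
\item[(T1)] For each slot, $s-W_s$ is at least the last time of the preceding slot.
\item[(T2)] If $L_g=1$, then $w\leq W_s$ and the slot holds a chain block. If $L_g\geq2$, then $w=3\leq W_s$, $L_g$ divides $s+3$, and the slot holds a triple block.
\end{enumerate}
By (T1) and the monotonicity of $L-W_L$, each $I_L$ meets at most one slot, namely the latest one begun by time $L$. By (T2), for $L$ in a slot, the part of $I_L$ in that slot is the one prescribed by the projection rule of its block.

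\noindent\textbf{Rotation.} Let $q_0,q_1,\dots$ be orthonormal. Put $\theta_k=\pi/(2m_k)$, $\rho_{-1}=\rho_0=1$ and $\rho_{k+1}=\rho_k\cos^{m_k}\theta_k$. For $0\leq j\leq m_k$ define
\[
\psi_{k,j}=\rho_k\cos^j\theta_k\,\big(\cos(j\theta_k)\,q_k+\sin(j\theta_k)\,q_{k+1}\big),\qquad
d_{k,j}=\sin(j\theta_k)\,q_k-\cos(j\theta_k)\,q_{k+1}.
\]
Then $\psi_{k,m_k}=\psi_{k+1,0}$. For $j\geq1$ we have $\psi_{k,j}=\psi_{k,j-1}-\xi_{k,j}d_{k,j}\perp d_{k,j}$, where
\begin{equation}\label{eq:xi}
\xi_{k,j}=\ip{\psi_{k,j-1}}{d_{k,j}}=\rho_k\cos^j\theta_k\tan\theta_k\in[\rho_{k+1}\theta_k,\,1].
\end{equation}
The function $-\theta^{-2}\log\cos\theta$ increases on $(0,\pi/2)$. Comparison with $\theta=\pi/4$ gives
\begin{equation}\label{eq:rho}
\rho_{k+1}\geq2^{-2/m_k}\rho_k.
\end{equation}

\noindent\textbf{Dictionary and target.} In the $j$th slot $(s,s+w]$ of stage $k$, place a block with
\begin{equation}\label{eq:leak}
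d=d_{k,j},\qquad\xi=\xi_{k,j},\qquad\ell^+=\ell_{s+1},\qquad\ell^-\geq\ell_{s+w+1},\qquad\eta\rho_{k-1}\leq\ell_{N_{k+2}+1}.
\end{equation}
To each time $L$ outside the slots, assign a unit vector $\phi_L$, called a \emph{filler}. Let $\cH$ be the orthogonal sum of the lines $\R q_k$, the lines $\R\phi_L$ and the spaces $Z$ of the blocks. Let $\cD$ consist of all block nodes and all fillers. Since $q_k=d_{k,m_k}$ lies in the span of a block, $\cD$ has dense span and $\|q_0\|_1<\infty$. The target is
\[
f=q_0+\sum_{\text{blocks}}p+\sum_{\text{fillers}}\ell_L\phi_L.
\]
In each application below we verify that
\begin{equation}\label{eq:load}
\|f-q_0\|\leq\|f-q_0\|_1\leq\sum_{\text{blocks}}\|p\|_1+\sum_{\text{fillers}}\ell_L\leq20\sum_{L\geq1}\ell_L,
\end{equation}
where each load is expanded in the nodes of its own block.

\begin{lemma}\label{lem:assembly}
Under (T1), (T2) and (\ref{eq:leak}), the algorithm selects the filler or block node assigned to each time, and this choice is the unique maximizer. For $L\leq N_k$, the component of $e_L$ in the span of the $q_i$ has norm at least $\rho_k$.
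\end{lemma}

\begin{proof}
We show by induction that the residual is the sum of the following terms:
\begin{itemize}
\item the loads of the blocks not yet begun, and the terms $\ell_L\phi_L$ of the unused fillers;
\item the vector $\psi_{k,j}$, where $(k,j)$ is the latest block begun, or $q_0$ if there is none;
\item the current residual of the run (B3) of that block, which is zero once the block is finished.
\end{itemize}
This holds for $e_0=f$. Because $\psi_{k,j-1}+p=\psi_{k,j}+(p+\xi_{k,j}d_{k,j})$, the description is preserved when a block is declared begun, just before its first step. By (B3), it implies that the component $\psi$ of the residual in the span of the $q_i$ lies on the polygonal path through the points $\psi_{k,j}$. This gives the stated norm bound.

Consider step $L$. Let $L'=L$ if $L$ is a filler time, and let $L'$ be the last time of the current slot otherwise. We claim that every node other than the current filler, or outside the current block, has score at most $\ell_{L'+1}$.

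\emph{Fillers.} A used filler has score $0$. A later filler has score at most $\ell_{L'+1}$.

\emph{Later blocks.} Let the block $(k,j)$ start at time $s+1>L'$. Every point of the path up to $\psi_{k,j-1}$ has inner product with $d_{k,j}$ in $[0,\rho_{k-1}]$. Indeed, this inner product is zero before stage $k-1$, and at the vertices of stages $k-1$ and $k$ it equals
\[
\|\psi_{k-1,i}\|\sin(i\theta_{k-1})\sin(j\theta_k)\qquad\text{and}\qquad\|\psi_{k,i}\|\sin((j-i)\theta_k)\quad(i<j),
\]
respectively. By (\ref{eq:leak}), $\eta\rho_{k-1}\leq\ell^-$. So (B2) bounds the scores of this block by $\ell_{s+1}\leq\ell_{L'+1}$.

\emph{Finished blocks.} The residual has no component in the space $Z$ of a finished block $(k,j)$. By (B1), its scores are at most $\eta|\ip{\psi}{d_{k,j}}|$. If $L>N_{k+2}$, then $\psi\perp q_k,q_{k+1}$ and the scores vanish. Otherwise $L'\leq N_{k+2}$, since each slot lies in one stage. The scores are then at most $\eta\rho_k\leq\ell_{N_{k+2}+1}\leq\ell_{L'+1}$. This proves the claim.

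At a filler time, $\phi_L$ has score $\ell_L>\ell_{L+1}$ and is selected. The other nodes indexed by $I_L$ are used fillers or nodes of the latest finished block. They are orthogonal to $\phi_L$, and also to the residual because $\psi_{k,j}\perp d_{k,j}$. So the projection removes exactly $\ell_L\phi_L$.

At a slot time, the next node of the block is the unique maximizer within the block by (B3). Its score exceeds $\ell^-\geq\ell_{L'+1}$, so it is selected. The nodes indexed by $I_L$ outside the block are used fillers, which are orthogonal to the residual and to the block. So the projection is the one in (B3). This completes the induction.
\end{proof}

\subsection{Periodic Correction}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:universal}(b)]
Let $L_g\geq2$ and $W_L\geq3$ for large $L$. Take $\ell_L=c2^{-L}$ with $0<c\leq1$, and $m_k=2^kM$ with an integer $M\geq8$. Since $L-W_L\to\infty$, slots of length $3$ can be placed successively so that (T1) and (T2) hold. Choose the $N_k$ so that stage $k$ contains $m_k$ of them.

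Apply Lemma~\ref{lem:triple} with $\ell=\ell_{s+1}$, so that $\ell^-=\ell_{s+4}$. Take each $\eta$ small enough for that lemma and for (\ref{eq:leak}). The bound (\ref{eq:load}) follows from $\|p\|_1\leq2\ell_{s+1}$. By Lemma~\ref{lem:assembly} and (\ref{eq:rho}), $\|e_L\|\geq2^{-4/M}$ for all $L$, while $\|f\|\leq1+20c$. It remains to take $M$ large and $c$ small.
\end{proof}

\subsection{Correction at Every Step}

\begin{lemma}\label{lem:budgetchain}
Let $L_g=1$ and $\ell_L=cL^{-2}$ with $0<c\leq1/12$. Suppose that the timetable satisfies (T1) and (T2), that the slots of stage $k$ have length $w_k$, and that
\begin{equation}\label{eq:gain}
N_{k+1}\geq2N_k,\qquad8\leq m_k\leq N_k,\qquad24\,m_k\Big(\frac{N_{k+2}}{N_k}\Big)^2\leq2^{w_k}.
\end{equation}
Then there are chain blocks satisfying (\ref{eq:leak}) and (\ref{eq:load}).
\end{lemma}

\begin{proof}
For a slot $(s,s+w_k]$ of stage $k$, take $\ell^+=\ell_{s+1}$ and $\ell=\ell_{s+2}$. We check the hypotheses of Lemma~\ref{lem:chain}. Condition (\ref{eq:gain}) gives $w_k\geq5$ and $s\geq N_k\geq2^{k+3}$, so $\ell^+\leq3\ell/2$. By (\ref{eq:rho}), $\rho_{k+1}\geq2^{-k-1}\geq1/N_k$. Hence (\ref{eq:xi}) gives $\xi\geq N_k^{-2}\geq12\ell$.

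Since all $m_i\geq8$, we have $\rho_{k-1}/\rho_{k+1}\leq\sqrt2<\pi/2$. By (\ref{eq:xi}) and (\ref{eq:gain}),
\[
\eta\rho_{k-1}\leq24\cdot2^{-w_k}\,\ell\,\frac{2m_k}{\pi}\,\frac{\rho_{k-1}}{\rho_{k+1}}
\leq\Big(\frac{N_k}{N_{k+2}}\Big)^2\ell_{N_k+1}\leq\ell_{N_{k+2}+1}.
\]
This proves (\ref{eq:leak}). Finally, $w_k\leq W_s\leq s$ gives $\ell_{s+1}\leq4\ell_L$ for every $L$ in the slot. So $\|p\|_1\leq5w_k\ell_{s+1}\leq20\sum_{s<L\leq s+w_k}\ell_L$, which proves (\ref{eq:load}).
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:rate}]
Let $W\geq12$. Take $w_k=W$, $m_k=m=2^{W-9}$ and $N_k=2^{k+1}Wm$. Start the slots of stage $k$ at $s=N_k+(2j-1)W$ for $1\leq j\leq m$. Then (T1) and (T2) hold, and so does (\ref{eq:gain}) because $24\cdot16\,m\leq2^W$.

For $N_k<L\leq N_{k+1}$, Lemmas~\ref{lem:assembly} and~\ref{lem:budgetchain} and (\ref{eq:rho}) give
\[
\|e_L\|\geq\rho_{k+1}\geq2^{-2(k+1)/m}\geq L^{-2/m}=L^{-2^{10-W}}.
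\]
For $L\leq N_0$ they give $\|e_L\|\geq1$. This proves (\ref{eq:lower}), and hence $\gamma_W\leq2^{10-W}$ for $W\geq12$.

For $W\leq11$ it suffices to note that $\gamma_W\leq1/2$. Indeed, if $\cD$ is an orthonormal basis and $f$ is the average of $2L$ of its elements, then $\|f\|_1=1$ and $\|e_L\|=\frac12L^{-1/2}$. The lower bound on $\gamma_W$ follows from (\ref{eq:upper}).
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:universal}(a)]
Suppose that the series (\ref{eq:criterion}) converges. By Cauchy condensation, $\sum_j2^{-W_{2^j}}<\infty$. In particular $W_L\to\infty$. Since the schedule is partial, there is $\Lambda=2^\lambda$, with $\lambda$ a positive integer, such that $L-W_L\geq2L/\Lambda$ for large $L$.

Let $N_0$ be a large power of two. We define powers of two $N_k$ recursively, and write $w_k=W_{N_k}$ and $w_{-1}=w_0$. There are two kinds of stage.
\begin{itemize}
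\item Stage $k$ is \emph{narrow} if $W_{2N_k}\leq\sqrt{N_k}$. Put $N_{k+1}=2N_k$. The available slots start at
\[
s=N_k+(2j-1)\lfloor\sqrt{N_k}\rfloor,\qquad1\leq j\leq C_k:=\lfloor\sqrt{N_k}/2\rfloor.
\]
\item Otherwise stage $k$ is \emph{wide}. Put $N_{k+1}=2^{\lfloor w_{k-1}/8\rfloor}N_k$. The available slots start at
\[
s=\Lambda^jN_k/2,\qquad1\leq j\leq C_k:=\lfloor w_{k-1}/(8\lambda)\rfloor.
\]
\end{itemize}
All slots of stage $k$ have length $w_k\leq W_s$. In a narrow stage, the $j$th slot ends by time $N_k+2j\lfloor\sqrt{N_k}\rfloor$ and has $s-W_s\geq N_k+(2j-2)\lfloor\sqrt{N_k}\rfloor$. In a wide stage, it ends by time $\Lambda^jN_k$ and has $s-W_s\geq\Lambda^{j-1}N_k$. So the slots lie in their stage and satisfy (T1) and (T2). We use the first $m_k$ of them, where
\[
m_k=\min\Big\{C_k,\ \Big\lfloor\frac{2^{w_k}}{24}\Big(\frac{N_k}{N_{k+2}}\Big)^2\Big\rfloor\Big\}.
\]

For large $N_0$, we always have $N_{k+2}/N_k\leq2^{w_k/4}$, so the second entry of the minimum is at least $\lfloor2^{w_k/2}/24\rfloor\geq w_k$. If stages $k$ and $k+1$ are both narrow, that entry equals $\lfloor2^{w_k}/384\rfloor$. Hence (\ref{eq:gain}) holds for large $N_0$, and with a constant $C$ depending only on $\lambda$,
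\begin{equation}\label{eq:summ}
\sum_k\frac1{m_k}\leq C\Big(\sum_kN_k^{-1/2}+\sum_k2^{-w_k}+\sum_{k\text{ wide}}\frac1{w_{k-1}}\Big).
\end{equation}
The first two sums tend to zero as $N_0\to\infty$, because the $N_k$ are distinct powers of two. For the third, list the wide stages as $k_1<k_2<\cdots$. Then
\[
w_{k_{i+2}-1}\geq w_{k_i+1}\geq W_{2N_{k_i}}>\sqrt{N_{k_i}}.
\]
The third sum is therefore at most $2/w_0+\sum_kN_k^{-1/2}$, which also tends to zero.

By Lemmas~\ref{lem:assembly} and~\ref{lem:budgetchain} and (\ref{eq:rho}), $\|e_L\|\geq2^{-2\sum_k1/m_k}$ for all $L$. By (\ref{eq:load}), $\|f\|_1<\infty$ and $\|f\|\leq1+40c$. Taking $N_0$ large and $c$ small completes the proof.
\end{proof}

\section{Proof of the Realization by Sine Networks}\label{app:sine}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
\textbf{A finite example.} Start from the relevant example of Appendix~\ref{app:lower}. In a non-universal case, construct it with $\varepsilon/2$ in place of $\varepsilon$. In all cases take $c$ so small that $\|f\|\leq3/2$. The dictionary is exactly the sequence $g_1,g_2,\dots$ of selected nodes. Expanding $q_0$ in the last block of stage $0$ and each load in its own block gives $f=\sum_jc_jg_j$ with $\sum_j|c_j|<\infty$. Put $B=2\sum_j|c_j|$.

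Given $L$, choose $J=N_k\geq L$ with $k\geq1$. Keep only the nodes $g_1,\dots,g_J$ and the target $\bar f=\sum_{j\leq J}c_jg_j$. The discarded loads and fillers are orthogonal to these nodes and to all the $q_i$. Hence the first $L$ selections are unchanged, and the residuals $\bar e_l$ satisfy the lower bound of Lemma~\ref{lem:assembly}. Also $1\leq\|\bar f\|\leq\|f\|$. Each selection is a unique maximizer with positive score. The nodes indexed by each $I_l$ are linearly independent, because they are fillers and nodes of a single block. Identify $\operatorname{span}\{g_1,\dots,g_J\}$ isometrically with $\R^N$, and write $g_j(i)$ for the coordinates of $g_j$.

\noindent\textbf{The Poisson problem.} Let $n=J^2$. Label the standard basis of $\R^n$ as $\ve_j$ for $j\leq J$ and $\ve_{ij}^\pm$ for $i<j\leq J$. The set
\[
Y=\Big\{\frac\pi\tau\,\ve_j\Big\}\cup\Big\{\frac1\tau\big(\ve_{ij}^\pm-\ve_i\mp\ve_j\big)\Big\}
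\]
is a basis of $\R^n$. Suppose that $\vw\in[-\tau,\tau]^n$ and $\sin(\vw^\top\vy)=0$ for all $\vy\in Y$. The first family forces $w_j\in\{0,\pm\tau\}$. For the second family $|\vw^\top\vy|\leq3<\pi$, which forces $w_{ij}^\pm=w_i\pm w_j$. Since $|w_{ij}^\pm|\leq\tau$, at most one $w_j$ is nonzero. The common zeros in the cube are therefore exactly $0,\pm\vv_1,\dots,\pm\vv_J$, where $\vv_j$ is the one with $w_j=\tau$.

Put $\vx_i=\tau^{-1}\sum_jg_j(i)\,\ve_j$ for $i\leq N$. These points are linearly independent, and $\vv_j^\top\vx_i=g_j(i)$. For small $\delta>0$ define
\[
\Omega=\operatorname{int}\operatorname{conv}(\pm Y),\qquad\Omega_b=\pm Y,\qquad\Omega_p=\{\pm\delta\vx_i:i\leq N\}.
\]
Up to the fixed row weights, the column of the node $(\vw,b)$ has interior entries $|\vw|^2\sin(\pm\delta\vw^\top\vx_i+b)$ and boundary entries $\sin(\pm\vw^\top\vy+b)$. Let $\cD_\delta$ be the set of normalized nonzero columns with $(\vw,b)\in[-\tau,\tau]^{n+1}$. Identify $\R^N$ isometrically with the space $V$ of vectors that vanish on the boundary rows and are odd under the exchange of the rows $\delta\vx_i$ and $-\delta\vx_i$.

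The normalized column $g_j^\delta$ of the node $(\vv_j,0)$ tends to $g_j$ as $\delta\to0$. Let $u^*$ be the combination of these $J$ nodes with
\[
\cA u^*=f^\delta:=\sum_{j\leq J}c_jg_j^\delta.
\]
Take $F=-\Delta u^*$ and Dirichlet data $u^*|_{\partial\Omega}$. Then $f^\delta\to\bar f$ and $\|f^\delta\|_1\leq B/2$.

\noindent\textbf{The other sine nodes.} We claim that if $g$ is a limit of elements of $\cD_\delta$ along a sequence $\delta\to0$, then
\begin{equation}\label{eq:limit}
P_Vg=\alpha g_j\qquad\text{for some }j\leq J\text{ and }|\alpha|\leq1.
\end{equation}
Pass to a subsequence along which the hidden weights converge, $\vw\to\vw_*$. The $V$-component of the unnormalized column is a fixed multiple of
\[
\cos b\;|\vw|^2\big(\sin(\delta\vw^\top\vx_i)\big)_{i\leq N}.
\]
If this component vanishes along a subsequence, then $P_Vg=0$, so assume it is nonzero. By the odd part of its boundary entries, the column has norm at least a fixed multiple of
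\[
|\cos b|\Big(\sum_{\vy\in Y}\sin^2(\vw^\top\vy)\Big)^{1/2}.
\]
If $\vw_*$ is not a common zero, the $V$-component of the normalized column is $O(\delta)$. If $\vw_*=0$, it is $O(\delta|\vw|^2)$, because $Y$ is a basis. In both cases $P_Vg=0$. If $\vw_*=\pm\vv_j$, the $V$-component is parallel to $\delta^{-1}(\sin(\delta\vw^\top\vx_i))_i$, which tends to $\pm g_j$. This proves (\ref{eq:limit}).

\noindent\textbf{Stability of the run.} Call a run \emph{$\chi$-greedy} if each selected score is within $\chi$ of the supremum over the dictionary. Take any sequence $\delta\to0$ and any $\delta$-greedy runs of PI-SC-II for $(\cD_\delta,f^\delta)$. We show by induction on $l\leq L$ that their $l$th nodes converge to $g_l$ up to sign, and that their residuals converge to $\bar e_l$.

The node $g_l^\delta$ is available at step $l$. So any limit point $g$ of the selected nodes satisfies $|\ip{\bar e_{l-1}}{g}|\geq|\ip{\bar e_{l-1}}{g_l}|$. Since $\bar e_{l-1}\in V$ and $g_l$ is the unique maximizer, (\ref{eq:limit}) gives $P_Vg=\pm g_l$. As $\|g\|=1$, it follows that $g=\pm g_l$. The limiting nodes indexed by $I_l$ are linearly independent, so the projections converge, and hence so do the residuals.

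We may therefore fix $\delta$ so small that $\|f^\delta\|\geq1/2$ and that, in every $\delta$-greedy run, $\|e_L\|/\|f^\delta\|$ satisfies the lower bound of the theorem. Rescale $u^*$ so that $\|f^\delta\|=1$. Then $\|f^\delta\|_1\leq B$.

For this fixed problem, consider $\chi$-greedy runs of PI-SC-I with $\chi\to0$. By compactness, their first $L$ steps converge along subsequences to exact runs for the closure of $\cD_\delta$. These satisfy $\|e_L\|\leq BL^{-1/6}$ by (\ref{eq:DT}). Hence there is $\chi>0$ such that all $\chi$-greedy runs of the two algorithms satisfy the respective bounds of the theorem.

\noindent\textbf{Random search.} Cover $\cD_\delta$ by finitely many open balls of radius $\chi/2$ centered in $\cD_\delta$. The normalized column depends continuously on $(\vw,b)$ wherever the column is nonzero. So a uniform sample falls in each ball with positive probability. With probability tending to one as $T_{max}\to\infty$, the candidates at each of the first $L$ steps meet every ball. All residuals have norm at most one, so on this event the run is $\chi$-greedy. This completes the proof.
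\end{proof}

\end{document}
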